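# Short Proofs of Mixing Bounds for Multidimensional Multiset Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Greenewald, and Raghavan generate synthetic Census microdata with a Markov chain on the multisets of households that match published totals. They guarantee that, if the chain is irreducible and starts from its target distribution $\pi$ conditioned on a set $\mathcal S$, then $\tau_{\rm rel}\log\big(1/(2\varepsilon\sqrt{\pi(\mathcal S)})\big)$ steps give an $\varepsilon$-approximate sample. They also argue that the relaxation time $\tau_{\rm rel}$ of an irreducible chain can be superexponential.

We derive both results from one elementary covariance bound. The guarantee follows by expanding a square. This also improves the error bound by a factor approaching two, to a constant that is optimal for lazy reversible chains when $\pi(\mathcal S)<1/4$. Slow mixing follows from an instance whose solutions form two boxes with a common corner. This instance needs no case analysis or asymptotic enumeration, works for every fixed swap size, and repairs a connectivity error in the original example.

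## 1 Introduction

The US Census publishes totals for each block but withholds the household records behind them. Dwork, Greenewald, and Raghavan (2024), henceforth DGR, produce substitute records by sampling households that add up to those totals. Their algorithm lists some solutions by integer programming and draws one of them. It then runs the *reduced chain*, which repeatedly exchanges $k$ households for $k$ others with the same sum.

How long should this chain run? DGR answer with a bound in terms of the relaxation time (their Lemma 9). We take this guarantee for their final algorithm as their main result. Their only numbered theorem is a classical bound that they quote, and the guarantee refines its upper half. Their longest proof addresses the other side of the question: irreducibility does not keep the relaxation time small (their Example 3 and Lemma 10).

We give short proofs of both sides, in stronger forms, and recover the quoted theorem along the way. The only outside result needed for these bounds is the spectral theorem for a finite reversible chain.

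- **The guarantee.** DGR follow the standard proof. They invoke contraction in $\ell^2$, compute the initial $\chi^2$ distance, and pass to total variation by Jensen's inequality. We write the error exactly as a covariance and bound it with one polarization identity. The standard proof is already short, so the saving is modest, but the direct route also gives the optimal constant.
- **Slow mixing.** DGR use a matrix with nine blocks of columns, a case analysis of the swaps that cross a cut, and the asymptotic number of collections of cycles. We use two kinds of columns and list the solutions explicitly. Connectivity and the bottleneck can then be read off.

Three details in DGR need correction. The guarantee may need rounding when it prescribes fewer than two steps. The lower bound in the quoted theorem holds for the worst starting state, but not for every state. Finally, the chain in their Example 3 is reducible. We prove each of these assertions.

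**Organization of the paper.** Section 2 defines the problem and the algorithm, and Section 3 reviews earlier work. Section 4 states our results and explains the ideas behind them. Section 5 discusses their limits. The proofs are in the appendix.

## 2 Problem Formulation

**Notation.** Vectors are bold, $\mathbf x[i]$ is the $i$th entry of $\mathbf x$, and $\succeq$ is the entrywise order. We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for an all-ones vector, and $1_{\mathcal S}$ for the indicator of a set. The distribution $\pi$ conditioned on $\mathcal S$ is $\pi_{\mathcal S}$. For a real number $a$, let $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Logarithms are natural, and $0^0=1$.

### 2.1 The sampling problem

An instance consists of a matrix $\mathbf V\in\mathbb Z_{\ge0}^{d\times n}$ and a vector of totals $\mathbf c\in\mathbb Z_{\ge0}^d$. The columns $\mathbf v_1,\dots,\mathbf v_n$ are distinct household types. The solutions are the multisets

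$$\mathcal X=\{\mathbf x\in\mathbb Z_{\ge0}^n:\mathbf V\mathbf x=\mathbf c\}.$$

One row of $\mathbf V$ consists of ones, so all solutions have the same number $m$ of households. Given a positive distribution $\mathcal D$ on types, the target distribution on $\mathcal X$ is

$$\pi(\mathbf x)\propto m!\prod_{i=1}^n\frac{\mathcal D(\mathbf v_i)^{\mathbf x[i]}}{\mathbf x[i]!}.\tag{1}$$

Deciding whether $\mathcal X$ is nonempty is NP-hard (see Appendix C). We assume $|\mathcal X|\ge2$, since otherwise there is nothing to sample.

### 2.2 The reduced chain and the algorithm

Fix $2\le k\le m$. For a multiset $\mathbf y$ of $m-k$ households, let $\mathcal F(\mathbf y)=\{\mathbf x\in\mathcal X:\mathbf x\succeq\mathbf y\}$. The reduced chain moves between distinct solutions with probability

$$P_k(\mathbf x,\mathbf x')=\frac1{2\binom mk}\sum_{\mathbf y:\ \mathbf x,\mathbf x'\in\mathcal F(\mathbf y)}\frac{\pi(\mathbf x')}{\pi(\mathcal F(\mathbf y))},$$

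and otherwise stays put. This is DGR's chain, with each swap indexed by the households it keeps.

The chain is reversible because $\pi(\mathbf x)P_k(\mathbf x,\mathbf x')$ is symmetric. It is lazy, meaning $P_k(\mathbf x,\mathbf x)\ge1/2$, because a solution contains at most $\binom mk$ multisets $\mathbf y$.

DGR's algorithm lists a set $\mathcal S$ of $\min(N,|\mathcal X|)$ solutions, for a parameter $N\ge1$, and draws a state from $\pi_{\mathcal S}$. If $|\mathcal S|<N$, this state is an exact sample and is returned. Otherwise, the algorithm takes $t$ steps of $P_k$. In both cases, its output has distribution $\pi_{\mathcal S}P_k^t$.

## 3 Related work

**Spectral bounds on mixing.** Bounds on mixing time in terms of relaxation time are classical (Sinclair and Jerrum, 1989; Diaconis and Stroock, 1991; Levin and Peres, 2017, Ch. 12). The shortest earlier proof we know combines $\ell^2$ contraction with Cauchy–Schwarz. Negrea and Rosenthal (2017, Section 3.2) give it for a general starting distribution, and Choi (2026, Section 2.5) gives a recent account for a single starting state. For small $s=\pi(\mathcal S)$, that proof yields a prefactor of about $1/(2\sqrt s)$. Ours is about $1/(4\sqrt s)$.

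**Covariance inequalities.** Pairing an indicator with a test function is the idea behind the expander mixing lemma (Alon and Chung, 1988). Our polarization step is a form of Buzano's inequality (Buzano, 1974) for positive operators; see Dragomir (2017) for extensions of this kind. Neither idea is new. We are not aware of an earlier statement of the resulting total variation bound.

**Walks on integer solutions.** Sampling integer solutions by local moves was developed by Diaconis and Sturmfels (1998), and Stanley and Windisch (2016) study heat-bath versions. The construction closest to ours is due to Hemmecke and Windisch (2015), whose solution set consists of two cubes with a narrow connection. Their connecting move grows with the dimension, so it is unavailable to a chain with fixed $k$. Our boxes share a corner, which lets swaps of two households connect them.

The plan of joining two mirror-image halves is also DGR's. The step from a bottleneck to an eigenvalue is the easy direction of Cheeger's inequality (Lawler and Sokal, 1988; Sinclair and Jerrum, 1989), which we prove in the form we need.

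## 4 Markov Chain Bounds

**Preliminaries.** Let $P$ be a lazy, irreducible, reversible chain on a finite set of at least two states, with stationary distribution $\pi$. Expectations and variances of functions are taken under $\pi$. Write $d_{\rm TV}(\mu,\pi)=\frac12\|\mu-\pi\|_1$. Let $\tau_{\rm mix}(\varepsilon;\mu)$ be the least integer $t\ge0$ with $d_{\rm TV}(\mu P^t,\pi)\le\varepsilon$.

By the spectral theorem, $P$ has a real eigenbasis $\varphi_1\equiv1,\varphi_2,\dots$ that is orthonormal under $\pi$, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$ (Levin and Peres, 2017, Lemmas 12.1 and 12.2). The eigenvalues are nonnegative because $2P-I$ is stochastic. Set $\lambda=\lambda_2$ and $\tau_{\rm rel}=1/(1-\lambda)$.

Run the chain $X_0,X_1,\dots$ from $X_0\sim\pi$, and define

$$C_t(f,g)=\operatorname{Cov}\big(f(X_0),g(X_t)\big)=\sum_{j\ge2}\lambda_j^t\,\mathbb E[f\varphi_j]\,\mathbb E[g\varphi_j].\tag{2}$$

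The second expression comes from expanding $f$ and $g$ in the eigenbasis. It shows that $C_t$ is a symmetric bilinear form and that

$$0\le C_t(g,g)\le\lambda^t\operatorname{Var}(g)\le\lambda^t\,\mathbb E[g^2].\tag{3}$$

Both of our theorems follow from (3).

### 4.1 The guarantee for the algorithm

**Theorem 1.** *Let $\mathcal S$ be a nonempty set of states and let $s=\pi(\mathcal S)$. For every integer $t\ge0$,*

$$d_{\rm TV}(\pi_{\mathcal S}P^t,\pi)\le\frac{1+\sqrt s}{4\sqrt s}\,\lambda^t.\tag{4}$$

*In particular, if $P_k$ is irreducible, DGR's algorithm returns a sample within total variation distance $\varepsilon$ of $\pi$ whenever*

$$t\ge T:=\tau_{\rm rel}\log\frac1{2\varepsilon\sqrt s}.$$

Intuitively, the error measures the correlation between starting in $\mathcal S$ and ending in an overrepresented state. A covariance is a difference of two quadratic terms. Inequality (3) bounds the first term and lets us discard the second.

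The constant obtained this way cannot be lowered for small sets.

**Lemma 2.** *For every $s\in(0,1/4)$, there are a lazy, irreducible, reversible chain and a set of mass $s$ for which the ratio of the two sides of (4) tends to $1$ as $t\to\infty$.*

DGR display their bounds on the integer $\tau_{\rm mix}$ without rounding, although their proof of Lemma 9 gives only the conclusion for integers $t\ge T$. We can recover the unrounded forms as well. Part (a) below is their Lemma 9, and parts (b) and (c) are their Theorem 1.

**Corollary 1.** *Let $0<\varepsilon<1$.*

*(a) If $T\ge2$, then $\tau_{\rm mix}(\varepsilon;\pi_{\mathcal S})\le T$.*

*(b) Every state $\mathbf x_0$ satisfies $\tau_{\rm mix}(\varepsilon;\mathbf x_0)\le\tau_{\rm rel}\log\big(1/(\varepsilon\pi(\mathbf x_0))\big)$.*

*(c) Some state $\mathbf x_0$ satisfies $\tau_{\rm mix}(\varepsilon;\mathbf x_0)\ge(\tau_{\rm rel}-1)\log\big(1/(2\varepsilon)\big)$.*

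Appendix A proves these results. It also shows that the hypothesis in (a) cannot be dropped and that "some" in (c) cannot be replaced by "every."

### 4.2 Irreducible chains that mix slowly

Theorem 1 is useful only when the relaxation time is moderate. The next result shows that irreducibility does not ensure this.

**Theorem 3.** *For all integers $r\ge2$ and $q\ge1$, there is an instance with $m=r+1$, $d=r+3$, and $n=4rq+r+1$, with $\mathcal D$ and $\pi$ both uniform, such that for every $2\le k\le r$ the chain $P_k$ is irreducible and*

$$\tau_{\rm rel}\ge\frac{(q+1)^{r-k}}{\binom rk}.$$

In this instance, each of $r$ households carries an integer between $-q$ and $q$, and one further household balances their total. That household can balance positive amounts or negative amounts, but never both. Changing sign therefore requires nearly all of the integers to be zero at once. The proof is in Appendix B.

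For comparison, DGR's example has $d=2\ell$ and $n=\ell^2+7\ell-3$. They consider solutions with $2\ell$ households and state the bound $\Omega((\ell/e)^\ell)$ for $k=2$. For $\ell\ge8$, take $r=2\ell-3$ and $q=\lfloor\ell/8\rfloor$ in Theorem 3. Then $d=2\ell$, $n\le\ell^2+\ell$, and $m<2\ell$, while for $k=2$,

$$\tau_{\rm rel}\ge\frac{(\ell/8)^{2\ell-5}}{2\ell^2}=\ell^{(2-o(1))\ell}.$$

This exceeds their bound with no increase in dimension, types, or households. Our entries are $O(\ell^2)$, whereas theirs are $O(\ell)$.

## 5 Discussion and Limitations

Theorem 1 uses only laziness, reversibility, and irreducibility, so it applies to any positive target distribution. Lemma 2 establishes optimality among all such chains, not among reduced chains alone. The better constant saves at most $\tau_{\rm rel}\log2$ steps and does not change the order of the bound.

Theorem 3 shows that no fixed swap size avoids slow mixing, even for a target of the form (1). Its instances are artificial and do not conflict with the fast mixing that DGR observe on Census blocks. We do not explain that behavior, and we do not revisit DGR's auxiliary Lemmas 2–8 or their experiments.

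---

**Organization of the appendix.** Appendix A proves the results of Section 4.1. Appendix B proves Theorem 3 and then examines DGR's example. Appendix C records a standard hardness reduction.

## A Proofs and Details from Section 4.1

Throughout, $\delta_t=d_{\rm TV}(\pi_{\mathcal S}P^t,\pi)$ and $\gamma=1-\lambda=1/\tau_{\rm rel}$.

### A.1 The main bound

**Theorem 1 (restated).** *We have $\delta_t\le\frac{1+\sqrt s}{4\sqrt s}\lambda^t$. In particular, $\delta_t\le\varepsilon$ whenever $t\ge T$.*

*Proof.* Let $u=1_{\mathcal S}/\sqrt s$. Let $h=1$ where $\pi_{\mathcal S}P^t\ge\pi$, and $h=-1$ elsewhere. Then

$$C_t(u,h)=\sqrt s\,\big(\mathbb E[h(X_t)\mid X_0\in\mathcal S]-\mathbb E[h]\big)=2\sqrt s\,\delta_t.\tag{5}$$

By bilinearity and (3),

$$4C_t(u,h)=C_t(u+h,u+h)-C_t(u-h,u-h)\le\lambda^t\,\mathbb E[(u+h)^2].\tag{6}$$

Since $\mathbb E[(u+h)^2]=2+2\,\mathbb E[uh]\le2+2\sqrt s$, this proves (4). Using $s\le1$ and $\lambda\le e^{-\gamma}$, we get $\delta_t\le e^{-\gamma t}/(2\sqrt s)$, which is at most $\varepsilon$ for $t\ge T$. ∎

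### A.2 Optimality of the constant

**Lemma 2 (restated).** *For every $s\in(0,1/4)$, some chain attains (4) asymptotically.*

*Proof.* Put $\rho=\sqrt s<1/2$. Give three states the positive masses

$$\pi=\Big(s,\ \frac{1-\rho}2-s,\ \frac{1+\rho}2\Big),$$

and let $\mathcal S$ consist of the first state. Set $u=(1/\rho,0,0)$, $h=(1,1,-1)$, and $g=u+h$. Then

$$\mathbb E[g]=0,\qquad\mathbb E[ug]=\mathbb E[hg]=1+\rho,\qquad\mathbb E[g^2]=2+2\rho.$$

For small $\eta>0$, the matrix

$$P(x,y)=\tfrac12\,1_{\{x=y\}}+\tfrac12\,\pi(y)\big(1+\eta\,g(x)g(y)\big)$$

is stochastic, positive, lazy, and reversible. Its eigenvalues are $1$, $\lambda=\frac12+\eta(1+\rho)$, and $\frac12$, and $Pg=\lambda g$. By (2),

$$\lambda^{-t}C_t(u,h)\longrightarrow\frac{\mathbb E[ug]\,\mathbb E[hg]}{\mathbb E[g^2]}=\frac{1+\rho}2.$$

Since $|h|=1$, the first equality in (5) gives $C_t(u,h)\le2\rho\delta_t$. Together with (4), this shows that $\lambda^{-t}\delta_t\to(1+\rho)/(4\rho)$. ∎

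### A.3 Bounds without rounding

*Proof of Corollary 1.* We first recover the standard estimate

$$2\sqrt s\,\delta_t\le\sqrt{1-s}\;\lambda^t.\tag{7}$$

It is trivial for $s=1$. Otherwise, apply (6), which holds for any two functions, with $u$ replaced by $u'=(u-\sqrt s)/\sqrt{1-s}$. Here $C_t(u',h)=2\sqrt s\,\delta_t/\sqrt{1-s}$ and $\mathbb E[(u'+h)^2]\le2\,\mathbb E[u'^2]+2=4$. This gives (7).

(a) Use (4) if $\sqrt s\le3/5$, and (7) otherwise. In both cases, $2\sqrt s\,\delta_t\le\frac45\lambda^t$. On $[0,1]$, the function $(1-\gamma)^2e^{3\gamma}$ is largest at $\gamma=1/3$, where it equals $4e/9<5/4$. Hence, for $t=\lfloor T\rfloor\ge2$,

$$2\sqrt s\,\delta_t\le\tfrac45\lambda^2\cdot\lambda^{t-2}\le e^{-\gamma(t+1)}\le e^{-\gamma T}=2\varepsilon\sqrt s.$$

(b) Take $\mathcal S=\{\mathbf x_0\}$ and $t=\lfloor\tau_{\rm rel}\log(1/(\varepsilon s))\rfloor$. By (7) and the inequality $1/4\le e^{-\gamma}$,

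$$s\,\delta_t\le\tfrac12\sqrt{s(1-s)}\,\lambda^t\le\tfrac14\lambda^t\le e^{-\gamma(t+1)}\le\varepsilon s.$$

(c) We repeat the usual eigenfunction argument (Levin and Peres, 2017, Theorem 12.5). Start from a state $\mathbf x_0$ maximizing $|\varphi_2|$. Then

$$\lambda^t|\varphi_2(\mathbf x_0)|=\Big|\sum_{\mathbf x}\big(P^t(\mathbf x_0,\mathbf x)-\pi(\mathbf x)\big)\varphi_2(\mathbf x)\Big|\le2\delta_t\,|\varphi_2(\mathbf x_0)|.$$

Thus $\delta_t\le\varepsilon$ forces $\lambda^t\le2\varepsilon$. If $\lambda>0$, the claim follows from $\log(1/\lambda)\le1/\lambda-1=1/(\tau_{\rm rel}-1)$. If $\lambda=0$, the claimed bound is zero. ∎

**Part (a) can fail when $T<2$.** Take the types $(j,1)$ for $0\le j\le5$, with $\mathbf c=(5,2)$, uniform $\mathcal D$, $k=2$, and $N=1$. There are three equally likely solutions, and each step resamples from $\pi$ with probability $1/2$. Thus $s=1/3$, $\tau_{\rm rel}=2$, and $\delta_t=\frac23\,2^{-t}$. For $\varepsilon=0.33$, the mixing time is $2$, but $T=2\log(\sqrt3/0.66)<2$.

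**Part (c) can fail for a prescribed state.** On $\{-1,0,1\}$, let $P(0,\pm1)=1/4$ and $P(\pm1,0)=\eta\in(0,1/2]$, with all remaining probability on the diagonal. The identity function has eigenvalue $1-\eta$, so $\tau_{\rm rel}\ge1/\eta$. From state $0$, the distribution stays symmetric, and

$$\delta_t=P^t(0,0)-\pi(0)=(1-\pi(0))\big(\tfrac12-\eta\big)^t\le2^{-t}.$$

For fixed $\varepsilon<1/2$, the mixing time from $0$ stays bounded as $\eta\to0$, while the bound in (c) diverges.

## B Slowly Mixing Examples for the Reduced Chain

### B.1 Two boxes with a common corner

**Theorem 3 (restated).** *For $r\ge2$ and $q\ge1$, there is an instance with $m=r+1$, $d=r+3$, $n=4rq+r+1$, and uniform $\mathcal D$ and $\pi$, on which every $P_k$ with $2\le k\le r$ is irreducible and has $\tau_{\rm rel}\ge(q+1)^{r-k}/\binom rk$.*

*Proof.* Let $\mathcal D$ be uniform on the following types, where $a$ and $b$ are integers:

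$$\begin{aligned}
\mathbf v_{i,a}&=(\mathbf e_i,\ a^+,\ a^-,\ 1),&&1\le i\le r,\quad|a|\le q,\\
\mathbf w_b&=(\mathbf 0,\ rq-b^+,\ rq-b^-,\ 1),&&|b|\le rq.
\end{aligned}$$

The first block has length $r$. Set $\mathbf c=(\mathbf 1,\ rq,\ rq,\ r+1)$.

**The solutions.** The first $r$ equations select one household $\mathbf v_{i,a_i}$ for each $i$. The last equation then selects one household $\mathbf w_b$. The other two equations read

$$\sum_ia_i^+=b^+,\qquad\sum_ia_i^-=b^-.$$

Since $b^+$ or $b^-$ is zero, these hold exactly when no two $a_i$ have opposite signs and $b=\sum_ia_i$. Recording a solution by $(a_1,\dots,a_r)$, we obtain

$$\mathcal X=\{0,\dots,q\}^r\cup\{-q,\dots,0\}^r.$$

No solution repeats a type, so (1) is uniform.

**Connectivity.** Setting one coordinate to zero changes only its household and the household $\mathbf w_b$. This move has positive probability for every $k\ge2$, so every state is connected to the origin.

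**The bottleneck.** Let $\mathcal A=\{0,\dots,q\}^r\setminus\{\mathbf 0\}$, so that $\pi(\mathcal A)<1/2$. A step changes at most $k$ coordinates, and leaving $\mathcal A$ requires changing every nonzero coordinate. The chain can therefore leave only from the set $\mathcal B\subseteq\mathcal A$ of points with at most $k$ nonzero coordinates. By laziness and (3),

$$\frac{\pi(\mathcal B)}2\ge\Pr[X_0\in\mathcal A,\ X_1\notin\mathcal A]=\operatorname{Var}(1_{\mathcal A})-C_1(1_{\mathcal A},1_{\mathcal A})\ge(1-\lambda)\frac{\pi(\mathcal A)}2.$$

Each point of $\mathcal B\cup\{\mathbf 0\}$ is supported within one of the $\binom rk$ sets of $k$ coordinates. Hence

$$1-\lambda\le\frac{|\mathcal B|}{|\mathcal A|}\le\frac{|\mathcal B|+1}{|\mathcal A|+1}\le\frac{\binom rk(q+1)^k}{(q+1)^r}.\qquad∎$$

### B.2 The original example is reducible

This subsection explains why we replace DGR's Example 3. Nothing above depends on it.

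The columns of their matrix are the *left* columns $(\mathbf a,\mathbf 1)$ and the *right* columns $(\mathbf 1,\mathbf a)$. Here $\mathbf a\in\mathbb Z^\ell$ ranges over

$$\ell(\mathbf e_i+\mathbf e_j)\ \ (i\le j),\qquad2\ell(\mathbf e_1+\dots+\mathbf e_j)\ \ (2\le j<\ell),\qquad j\mathbf 1\ \ (0\le j\le2\ell).$$

The all-ones column appears once, and every entry of the target is $2\ell$.

As printed, the matrix has no row counting households. One solution consists of $2\ell$ copies of $(\mathbf 1,\mathbf 1)$. Another consists of the two columns $((2\ell-1)\mathbf 1,\mathbf 1)$ and $(\mathbf 1,(2\ell-1)\mathbf 1)$. Swaps preserve the number of households, so the chain is reducible for $\ell\ge2$. DGR's Lemma 10 thus holds literally, with infinite relaxation time, but the example does not have the intended connectivity.

Adding a row that fixes $m=2\ell$ still leaves $P_2$ reducible for even $\ell\ge6$. Call a column *plain* if $\mathbf a=\mathbf 0$ or $\mathbf a=\ell(\mathbf e_i+\mathbf e_j)$ with $i\ne j$. Let $\mathcal C$ be the set of solutions with $\ell$ plain left columns and $\ell$ plain right columns. In such a solution, the vectors $\mathbf a$ on each side sum to $\ell\mathbf 1$. A perfect matching and $\ell/2$ zero vectors on each side show that $\mathcal C$ is nonempty. No swap of two households leaves $\mathcal C$:

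- Suppose two left columns are removed. The first half of their sum has entries in $\{0,\ell\}$, and at least one is zero. Only plain left columns fit under such a vector. The case of two right columns is symmetric.
- Suppose one left and one right column are removed. Each half of their sum contains a $1$, whereas two columns from the same side sum to $2$ throughout one half. The replacement therefore has one column from each side, and the sum forces it to be the original pair.

The solution made of all-ones columns lies outside $\mathcal C$, so the chain is reducible.

## C Hardness

For completeness, we record that DGR's Claim 1 follows from the standard reduction of satisfiability to integer programming (Karp, 1972).

**Claim 1.** *Deciding whether $\mathcal X$ is nonempty is NP-hard.*

*Proof.* Take a 3SAT formula on $p$ variables with clauses $K_1,\dots,K_w$. We may assume that every variable occurs and that each clause involves three distinct variables. Introduce a nonnegative integer unknown $x_L$ for each literal $L$, and nonnegative integer unknowns $z_0,\dots,z_w$. For every variable $y$ and clause $K_j$, require

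$$x_y+x_{\bar y}=1,\qquad z_j+\sum_{L\in K_j}x_{\bar L}=2.$$

The first equations choose a truth assignment. The second are solvable exactly when every clause has at most two false literals. Finally, require all unknowns to sum to $p+2w$. This supplies the row of ones and only sets $z_0=2w-\sum_{j\ge1}z_j\ge0$. The system is therefore solvable exactly when the formula is satisfiable. ∎
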